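# INDEPENDENT NATURAL EXTENSION OF ARBITRARY ASSESSMENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The independent natural extension is the most conservative joint model that combines separate assessments about a number of variables with a judgement of epistemic independence. We remove the requirement that the assessments be separate. For finitely many variables with finitely many values, we prove that an arbitrary lower prevision on the joint space has an independent natural extension if and only if some product of precise marginals dominates it, and that these products determine all inferences about single variables. We construct the extension by an explicit recursion, with a quantitative bound. For strongly factorising marginals on overlapping groups of variables, pairwise compatibility suffices, whatever the pattern of overlaps. The extension then has a closed form, reproduces the marginals, and is associative and strongly factorising. The theorem of De Cooman, Miranda and Zaffalon is the case where each group has one element. We also show, without positivity assumptions, that many-to-many independence is equivalent to productivity, which solves one of their open problems, and we determine exactly when the independent natural extension equals the strong product.

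*Key words and phrases.* Epistemic independence, independent natural extension, marginal problem, factorisation, strong product, coherent lower previsions.

## 1. INTRODUCTION

**Background and motivation.** A subject regards some variables as *epistemically independent* when observing any of them would leave her beliefs about the others unchanged. Suppose she also states bounds on some expectations. When are her statements consistent, and what do they imply?

There is a complete answer when her bounds amount to one coherent lower prevision for each variable. Building on Walley's treatment of two variables [16, Section 9.3], De Cooman, Miranda and Zaffalon [7] proved that on finite spaces such marginals have a smallest many-to-many independent product, the *independent natural extension*. They showed that it is generated by irrelevance to single variables alone, gave a formula for it, and established its marginalisation, associativity and strong factorisation properties.

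The construction has since been studied for sets of desirable gambles [6], infinite spaces [4, 8] and choice functions [14], and it has a directed counterpart in credal networks [3]. In all these works, each local model concerns a variable of its own. They do not cover a subject who compares two variables, bounds the probability that two components both fail, or has models for overlapping groups of variables.

Such assessments raise a new difficulty. Independence says that conditional models equal marginal ones, but the marginals are now unknown. Imposing independence sharpens them, and this in turn strengthens what independence demands. The closest earlier work is by de Campos and Cozman [5], who compute with general assessments and independence judgements through multilinear programming. We are after a structural answer.

**Aims and contributions.** After fixing notation in Section 2, we prove in Section 3 that many-to-many independence is equivalent to productivity. Ref. [7, Proposition 32] obtains this when all conditioning events have positive lower probability. It follows that every strongly factorising lower prevision is many-to-many independent, which was left open in [7, Sections 7 and 9].

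Sections 4 and 5 contain our two main results. Theorem 3 gives a necessary and sufficient condition for an *arbitrary* lower prevision to have an independent natural extension, and identifies the single-variable marginals of that extension. Theorem 6 extends the existence theorem of Ref. [7], with its formula and structural properties, to marginals that overlap in any way. This contrasts with the ordinary marginal problem, where pairwise compatibility guarantees a joint only under an acyclicity condition on the overlaps [9, 15].

In Section 6 we characterise the marginals whose independent natural extension is their strong product. Section 7 discusses the limits of these results. The proofs are in Appendix A, and Appendix B shows by example why various hypotheses are needed.

## 2. COHERENT LOWER PREVISIONS

**2.1. Assessments and linear previsions.** Let $N=\{1,\dots,d\}$ with $d\geq2$, and let each variable $X_n$ take values in a non-empty finite set $\mathscr X_n$. For $A\subseteq N$, put $\mathscr X_A:=\times_{n\in A}\mathscr X_n$, a singleton if $A=\emptyset$. The real functions on $\mathscr X_A$, or *gambles*, form a space $\mathscr L(\mathscr X_A)$, which we regard as a subspace of $\mathscr L(\mathscr X_N)$.

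A vector $p\in\mathbb R^{\mathscr X_A}$ acts on gambles by $p(f):=\sum_xp(x)f(x)$. We identify *linear previsions* with mass functions in this way. A *coherent lower prevision* is the lower envelope of a non-empty set of linear previsions.

An *assessment* is any real-valued map $\underline P$ on any subset of $\mathscr L(\mathscr X_N)$. The linear previsions that dominate it on its domain form a compact convex set $\mathscr M(\underline P)$, which may be empty. If $\underline Q$ is coherent on $\mathscr L(\mathscr X_N)$, its *marginal* $\underline Q_A$ is its restriction to $\mathscr L(\mathscr X_A)$. Since a compact convex set is determined by its lower envelope, $\mathscr M(\underline Q_A)=\{P_A\colon P\in\mathscr M(\underline Q)\}$.

**2.2. Cones and slices.** We write $\mathscr C(\underline Q_A)$ for the closed convex cone of non-negative multiples of elements of $\mathscr M(\underline Q_A)$. For $p\geq0$,
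$$p\in\mathscr C(\underline Q_A)\iff p(g-\underline Q_A(g))\geq0\text{ for all }g\in\mathscr L(\mathscr X_A).\tag{1}$$

If $A\subseteq B$ and $p\in\mathbb R^{\mathscr X_B}$, the *$A$-slices* of $p$ are the vectors $p(\cdot,x_{B\setminus A})\in\mathbb R^{\mathscr X_A}$. Their sum is the marginal $p_A$. For a mass function, the non-zero slices are the unnormalised conditional mass functions.

For vectors $p$ on $\mathscr X_A$ and $q$ on $\mathscr X_B$, with $A$ and $B$ disjoint, we let $(p\times q)(x_A,x_B):=p(x_A)q(x_B)$. A $K$-slice of $p\times q$ is the product of a $(K\cap A)$-slice of $p$ and a $(K\cap B)$-slice of $q$.

Finally, for $h\in\mathscr L(\mathscr X_N)$ we define the gamble $G(h;\underline Q_A)$ by
$$G(h;\underline Q_A)(z):=h(z)-\underline Q_A(h(\cdot,z_{N\setminus A})),\qquad z\in\mathscr X_N.$$

## 3. EPISTEMIC INDEPENDENCE AND FACTORISATION

We use Definition 4 of Ref. [7], with its coherence condition written out one conditioning event at a time. Here and below, any subset of $N$ may take the role of $N$.

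**Definition 1** (Many-to-many independence). A coherent lower prevision $\underline Q$ on $\mathscr L(\mathscr X_N)$ is *many-to-many independent*, or simply *independent*, if the following holds. Take any $m\geq0$ and, for $j=0,\dots,m$, disjoint sets $I_j,O_j\subseteq N$, an event $F_j$ of the form $\{X_{I_j}=x_j\}$ and a gamble $g_j\in\mathscr L(\mathscr X_{O_j})$. Then
$$\sum_{j=1}^m\mathbb I_{F_j}[g_j-\underline Q(g_j)]-\mathbb I_{F_0}[g_0-\underline Q(g_0)]\tag{2}$$
is non-negative at some point of $\bigcup_{j=0}^mF_j$.

The next three notions also come from Ref. [7].

**Definition 2.** Let $I,O$ range over disjoint subsets of $N$, $f$ over $\mathscr L(\mathscr X_I)$ and $g$ over $\mathscr L(\mathscr X_O)$. A coherent $\underline Q$ is

- *productive* if $\underline Q(f[g-\underline Q(g)])\geq0$ whenever $f\geq0$;
- *strongly factorising* if $\underline Q(fg)=\underline Q(f\underline Q(g))$ whenever $f\geq0$;
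- *strongly externally additive* if always $\underline Q(f+g)=\underline Q(f)+\underline Q(g)$.

Definition 1 is delicate because the events $F_j$ may all have upper probability zero. Our first result disposes of this difficulty.

**Theorem 1.** *For a coherent lower prevision $\underline Q$ on $\mathscr L(\mathscr X_N)$, the following are equivalent:*

(a) *$\underline Q$ is many-to-many independent;*

(b) *$\underline Q$ is productive;*

(c) *for all $A\subseteq B\subseteq N$, the $A$-slices of elements of $\mathscr C(\underline Q_B)$ lie in $\mathscr C(\underline Q_A)$.*

*It suffices to check* (c) *for $B=N$.*

We can now say exactly what strong factorisation adds to independence.

**Proposition 2.** *For a coherent lower prevision $\underline Q$ on $\mathscr L(\mathscr X_N)$, the following are equivalent:*

(a) *$\underline Q$ is strongly factorising;*

(b) *$\underline Q$ is independent and strongly externally additive;*

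(c) *$\underline Q$ is independent, and $p\times q\in\mathscr C(\underline Q_{I\cup O})$ for all disjoint $I,O$, all $p\in\mathscr C(\underline Q_I)$ and all $q\in\mathscr C(\underline Q_O)$.*

That factorisation forces a model to contain the products of its marginals is in substance due to Cozman and de Campos [2], in their study of Kuznetsov independence. We claim no novelty for this part of the proposition or for the accompanying additivity. What Theorem 1 adds is independence in the full sense of Definition 1.

## 4. INDEPENDENT NATURAL EXTENSION

**4.1. Existence.** We now allow assessments about any gambles whatever.

**Definition 3.** The *independent natural extension* $\underline E$ of an assessment $\underline P$ is the pointwise smallest independent coherent lower prevision on $\mathscr L(\mathscr X_N)$ that dominates $\underline P$, if there is one.

Let $\Pi(\underline P)$ be the compact set of those elements of $\mathscr M(\underline P)$ that have the form $P_1\times\dots\times P_d$. When it is non-empty, let $\underline S$ be its lower envelope. This is the model we would adopt if we assumed an unknown precise and stochastically independent distribution. Epistemic independence makes no such assumption, and $\underline E$ generally differs from $\underline S$. Nevertheless, the two approaches agree on consistency and on every single variable.

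**Theorem 3** (Independent natural extension). *For any assessment $\underline P$, the following are equivalent:*

(a) *some independent coherent lower prevision dominates $\underline P$;*

(b) *the independent natural extension $\underline E$ of $\underline P$ exists;*

(c) *$\Pi(\underline P)\neq\emptyset$.*

*In that case $\underline E\leq\underline S$, and*
$$\underline E(g)=\min\{P(g)\colon P\in\Pi(\underline P)\}\quad\text{for all }n\in N\text{ and }g\in\mathscr L(\mathscr X_n).\tag{3}$$

When $\underline P$ consists of coherent marginals $\underline P_n$, condition (c) is automatic. Then $\underline E$ is the product $\otimes_{n\in N}\underline P_n$ of Ref. [7], and $\underline S$ is the *strong product* $\times_{n\in N}\underline P_n$. For general assessments, many-to-many independence can no longer be replaced by many-to-one independence: see Example 1.

For two variables, Eq. (3) determines the whole extension.

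**Corollary 4.** *If $d=2$ and $\Pi(\underline P)\neq\emptyset$, then $\mathscr M(\underline E)=\mathscr M(\underline P)\cap\mathscr M(\underline S_1\otimes\underline S_2)$.*

**4.2. Construction.** In general, we can impose irrelevance using the current marginals, recompute the marginals, and repeat. Let $\underline E^0$ be the lower envelope of $\mathscr M(\underline P)$, with $\inf\emptyset=+\infty$. If $\underline E^k\equiv+\infty$, let $\underline E^{k+1}\equiv+\infty$. Otherwise, let
$$\underline E^{k+1}(f):=\sup_{\substack{h_A\in\mathscr L(\mathscr X_N)\\A\subseteq N}}\underline E^k\Big(f-\sum_{A\subseteq N}G(h_A;\underline E^k_A)\Big).\tag{4}$$

To measure progress, we use the Shannon entropy $H$ and the quantity $D(P):=\sum_{n\in N}H(P_n)-H(P)$. This is the Kullback–Leibler divergence of $P$ from the product of its marginals, so it vanishes exactly on products.

**Theorem 5.** *Let $\underline P$ be any assessment.*

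(i) *Each $\underline E^k$ is coherent or identically $+\infty$, and $\underline E^k\leq\underline E^{k+1}$. If $\Pi(\underline P)\neq\emptyset$, the sequence converges pointwise to $\underline E$. Otherwise it equals $+\infty$ after finitely many steps.*

(ii) *Let $\varepsilon>0$ and*
$$\kappa:=\Big(1+\frac{(d-1)\log|\mathscr X_N|}{\varepsilon}\Big)^{d-1}.$$
*If $k>\kappa$ and $\underline E^k$ is coherent, then for every $n\in N$ and $g\colon\mathscr X_n\to[0,1]$ there is a $P\in\mathscr M(\underline P)$ with*
$$D(P)<\varepsilon\quad\text{and}\quad P(g)\leq\underline E^k(g)+\frac{\kappa}{k-\kappa}.$$

In particular, if $D\geq\varepsilon$ throughout $\mathscr M(\underline P)$, the recursion reveals the inconsistency as soon as $k>\kappa$. The limit in (i) need not be attained, even for two binary variables (Example 2).

## 5. OVERLAPPING MARGINALS

Let $\mathscr R$ be any family of subsets of $N$ with union $N$. For each $R\in\mathscr R$, let $\underline P_R$ be a coherent lower prevision on $\mathscr L(\mathscr X_R)$. We call these models *pairwise compatible* if $\underline P_R$ and $\underline P_{R'}$ always agree on $\mathscr L(\mathscr X_{R\cap R'})$. They then define a single assessment. A *joint* is a coherent lower prevision on $\mathscr L(\mathscr X_N)$ that has all the $\underline P_R$ as marginals.

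If there is a strongly factorising joint, the $\underline P_R$ must be strongly factorising and pairwise compatible. These necessary conditions turn out to be sufficient.

**Theorem 6** (Overlapping marginals). *Let $\underline P_R$, $R\in\mathscr R$, be strongly factorising and pairwise compatible. Then their independent natural extension $\underline E=:\otimes_{R\in\mathscr R}\underline P_R$ exists and has the following properties.*

(i) *It is a strongly factorising joint. It is therefore both the smallest independent joint and the smallest strongly factorising joint.*

(ii) *It equals $\underline E^1$, and for all $f\in\mathscr L(\mathscr X_N)$,*
$$\underline E(f)=\sup_{\substack{h_R\in\mathscr L(\mathscr X_N)\\R\in\mathscr R}}\ \min_{z\in\mathscr X_N}\Big[f(z)-\sum_{R\in\mathscr R}\big[h_R(z)-\underline P_R(h_R(\cdot,z_{N\setminus R}))\big]\Big].\tag{5}$$

(iii) *(Marginalisation.) For every non-empty $A\subseteq N$, $\underline E_A=\otimes_{R\in\mathscr R}(\underline P_R)_{R\cap A}$.*

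(iv) *(Associativity.) If $\mathscr A$ is a family of subsets of $N$ and every $R\in\mathscr R$ is included in some $A\in\mathscr A$, then $\underline E=\otimes_{A\in\mathscr A}\underline E_A$.*

*There is also a greatest strongly factorising joint. It is the lower envelope of all products $\times_{K\in\pi}P_K$, where $\pi$ is a partition of $N$, each block $K$ is included in some $R\in\mathscr R$, and $P_K\in\mathscr M((\underline P_R)_K)$.*

Eq. (5) uses only the irrelevance of $X_{N\setminus R}$ to $X_R$ for $R\in\mathscr R$. The least-committal model for these few judgements thus satisfies all the others. When $\mathscr R$ consists of the singletons, this is the coincidence of the many-to-one and many-to-many extensions, and we recover Theorems 16, 18, 20, 21, 23 and 24 of Ref. [7].

Overlaps yield new models. Prescribing the strong product on all groups of $r$ variables, for $r=1,\dots,d$, gives a chain of strongly factorising products from $\otimes_n\underline P_n$ to $\times_n\underline P_n$, and these can all be different (Example 3). If the $\underline P_R$ are merely independent, a single overlap can rule out an independent joint (Example 4).

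## 6. COMPARISON WITH THE STRONG PRODUCT

For marginals on single variables, the smallest and greatest joints in Theorem 6 are $\otimes_n\underline P_n$ and $\times_n\underline P_n$. For two variables, these are known to coincide when one marginal is linear or vacuous [7, Propositions 25 and 26]. The full picture involves two geometric properties.

**Definition 4.** A coherent lower prevision $\underline P_n$ is *simplicial* if $\mathscr M(\underline P_n)$ is a simplex. It is *flat* if $\mathscr M(\underline P_n)$ contains every mass function in its affine hull.

Flat models are those obtained by fixing the precise previsions of some gambles and assessing nothing else. Linear and vacuous models are both flat and simplicial.

**Theorem 7.** *Coherent marginals $\underline P_n$, $n\in N$, satisfy $\otimes_{n\in N}\underline P_n=\times_{n\in N}\underline P_n$ if and only if at most one of them is not flat and at most one of them is not simplicial.*

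The two exceptional marginals need not be the same. By Theorem 6, this condition also characterises the marginals that have a unique strongly factorising joint. The necessity of the condition on simplices rests on the solution of Barker's conjecture by Aubrun, Lami, Palazuelos and Plávala [1].

## 7. CONCLUSIONS

On finite spaces, the independent natural extension does not need separate marginals. It exists for exactly those assessments that are consistent with stochastic independence. Its closed form and structural properties survive arbitrary overlaps between strongly factorising marginals.

Our results concern unconditional lower previsions on finite spaces, so they do not subsume the work in Refs. [4, 6, 14]. Example 5 shows that finiteness cannot simply be dropped from Theorem 6. We leave open whether there is a description as direct as Corollary 4 for three or more variables, and whether the exponent $d-1$ in Theorem 5 can be lowered.

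## APPENDIX A. PROOFS OF RESULTS

*Proof of Theorem 1.* (b)⇔(c). Non-negative gambles are non-negative combinations of indicators of singletons. So $\underline Q$ is productive if and only if
$$P(\mathbb I_{\{x_I\}}[g-\underline Q(g)])\geq0\tag{6}$$
for all $P\in\mathscr M(\underline Q)$, all disjoint $I,O$, all $x_I\in\mathscr X_I$ and all $g\in\mathscr L(\mathscr X_O)$. By Eq. (1), this is (c) with $A=O$ and $B=O\cup I$. Since $\mathscr L(\mathscr X_I)\subseteq\mathscr L(\mathscr X_{N\setminus O})$, the case $B=N$ suffices.

(a)⇒(b). In Definition 1, take $m=1$, $F_1=\{X_I=x_I\}$, $g_1=g$, $I_0=\emptyset$, $O_0=N$ and $g_0=\mathbb I_{F_1}[g-\underline Q(g)]$. The gamble (2) is then the constant $\underline Q(g_0)$. Hence $\underline Q(g_0)\geq0$, which is (6).

(b)⇒(a). We develop the perturbation idea used for linear marginals in [7, Proposition 10]. Call the gamble (2) $u$. Subtracting constants, we may assume that $\underline Q(g_j)=0$ for all $j$. Suppose that $u$ is negative throughout $\bigcup_jF_j$. It vanishes elsewhere, so there is a $\delta>0$ with
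$$u\leq-\delta\sum_{j=0}^m\mathbb I_{F_j}.\tag{7}$$

For $\varepsilon\in(0,1)$, define commuting operators on gambles by
$$T_nh(x):=(1-\varepsilon)h(x)+\frac{\varepsilon}{|\mathscr X_n|}\sum_{y_n\in\mathscr X_n}h(y_n,x_{N\setminus\{n\}}),$$
and let $T:=T_1\cdots T_d$. The operator $T$ is linear and monotone, and maps each $\mathscr L(\mathscr X_A)$ into itself. It satisfies $T(fg)=T(f)T(g)$ when $f$ and $g$ depend on disjoint sets of variables. Each $T_n$ is a contraction in the supremum norm and $\|T_nh-h\|\leq2\varepsilon\|h\|$. Therefore $\|Tg_j-g_j\|\leq c\varepsilon$, where $c:=2d\max_j\|g_j\|$.

Let $w_j:=T\mathbb I_{F_j}\in\mathscr L(\mathscr X_{I_j})$. Then $0<w_j\leq1$ everywhere. Choose $P\in\mathscr M(\underline Q)$ with $P(g_0)=0$. Productivity gives $P(w_jg_j)\geq0$ for $j\geq1$, and also
$$P(w_0g_0)=-P((1-w_0)g_0)\leq0.$$
Consequently,
$$P(Tu)=\sum_{j=1}^mP(w_jTg_j)-P(w_0Tg_0)\geq-c\varepsilon\sum_{j=0}^mP(w_j).$$
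But Eq. (7) gives $P(Tu)\leq-\delta\sum_{j=0}^mP(w_j)$. The sum is positive, so $\delta\leq c\varepsilon$. This is false for small $\varepsilon$. □

The next lemma adapts a familiar argument about tensor products of convex sets [10].

**Lemma 8.** *Let $\underline Q$ be independent, $A\subseteq B\subseteq N$ and $P\in\mathscr M(\underline Q_B)$. If $P_A$ is an extreme point of $\mathscr M(\underline Q_A)$, then $P=P_A\times P_{B\setminus A}$.*

*Proof.* By Theorem 1, the normalised non-zero $A$-slices of $P$ lie in $\mathscr M(\underline Q_A)$. The marginal $P_A$ is a convex combination of them with positive weights, so they all equal $P_A$. □

*Proof of Proposition 2.* (a)⇒(b). Applying (a) to $g-\underline Q(g)$ shows that $\underline Q$ is productive, and so independent by Theorem 1. Let $f\in\mathscr L(\mathscr X_I)$ and $g\in\mathscr L(\mathscr X_O)$. For small $t>0$, the gambles $1+tf$ and $1+tg$ are non-negative, so
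$$\underline Q((1+tf)(1+tg))=(1+t\underline Q(f))(1+t\underline Q(g)).$$
Subtract $1$, divide by $t$ and let $t\downarrow0$ to obtain $\underline Q(f+g)=\underline Q(f)+\underline Q(g)$.

(b)⇒(c). Let $P'$ and $P''$ be exposed points of $\mathscr M(\underline Q_I)$ and $\mathscr M(\underline Q_O)$, say the unique minimisers of the previsions of $f$ and $g$. By (b), some $P\in\mathscr M(\underline Q_{I\cup O})$ has $P(f+g)=\underline Q(f)+\underline Q(g)$. This forces $P_I=P'$ and $P_O=P''$, and Lemma 8 gives $P=P'\times P''$. A finite-dimensional compact convex set is the closed convex hull of its exposed points [12, Section 18]. Since the product is bilinear and continuous, (c) follows.

(c)⇒(a). For $f\geq0$, superadditivity and productivity give
$$\underline Q(fg)\geq\underline Q(f[g-\underline Q(g)])+\underline Q(f\underline Q(g))\geq\underline Q(f\underline Q(g)).$$
Choose $P'\in\mathscr M(\underline Q_I)$ attaining $\underline Q(f\underline Q(g))$ and $P''\in\mathscr M(\underline Q_O)$ attaining $\underline Q(g)$. By (c), $\underline Q(fg)\leq P'(f)P''(g)=\underline Q(f\underline Q(g))$. □

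*Proof of Theorem 3.* (c)⇒(b). Products of linear previsions are productive, so there are productive coherent lower previsions dominating $\underline P$. Let $\underline E$ be their lower envelope. It is coherent and dominates $\underline P$, and $\underline E\leq\underline S$. For each $\underline Q$ in this family, and for $f\geq0$ and $g$ as in Definition 2,
$$\underline Q(f[g-\underline E(g)])\geq\underline Q(f[g-\underline Q(g)])\geq0.$$
So $\underline E$ is productive, as already observed for lower envelopes in [7, Section 3.1]. By Theorem 1, it is the independent natural extension.

(b)⇒(a) is trivial.

(a)⇒(c). Let $\underline Q$ be independent and dominate $\underline P$. Let $g$ depend on a single variable, which we may take to be $X_1$. Choose an extreme point $P_1$ of $\mathscr M(\underline Q_{\{1\}})$ with $P_1(g)=\underline Q(g)$, and write $A_j:=\{1,\dots,j\}$.

Suppose that $j<d$ and that $P_1\times\dots\times P_j$ is an extreme point of $\mathscr M(\underline Q_{A_j})$. The elements of $\mathscr M(\underline Q_{A_{j+1}})$ with this marginal form a non-empty compact face. That face contains an extreme point of $\mathscr M(\underline Q_{A_{j+1}})$, which by Lemma 8 has the form $P_1\times\dots\times P_j\times P_{j+1}$.

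By induction we obtain a product $P\in\mathscr M(\underline Q)\subseteq\mathscr M(\underline P)$ with $P(g)=\underline Q(g)$. This proves (c). Taking $\underline Q=\underline E$ gives $\underline S(g)\leq\underline E(g)$, and Eq. (3) follows. □

*Proof of Corollary 4.* Call the intersection $M$. By Theorem 3, $\underline E$ is independent with marginals $\underline S_1$ and $\underline S_2$. Hence $\mathscr M(\underline E)\subseteq M\subseteq\mathscr M(\underline S_1\otimes\underline S_2)$, and the lower envelope of $M$ has these same marginals. By Theorem 1 applied to $\underline S_1\otimes\underline S_2$, the $\{n\}$-slices of elements of $M$ lie in $\mathscr C(\underline S_n)$. The lower envelope of $M$ is therefore independent, again by Theorem 1. It dominates $\underline P$, so $M\subseteq\mathscr M(\underline E)$. □

**Lemma 9.** *Let $\underline Q$ be coherent on $\mathscr L(\mathscr X_N)$. For each $A$ in a family $\mathscr A$ of subsets of $N$, let $\underline P_A$ be coherent on $\mathscr L(\mathscr X_A)$. Let $M$ consist of those $P\in\mathscr M(\underline Q)$ whose $A$-slices lie in $\mathscr C(\underline P_A)$ for all $A\in\mathscr A$. Then for every gamble $f$,*
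$$\inf_{P\in M}P(f)=\sup_{(h_A)}\underline Q\Big(f-\sum_{A\in\mathscr A}G(h_A;\underline P_A)\Big).$$

*Proof.* Let $\phi(P,h):=P(f-\sum_AG(h_A;\underline P_A))$. By Eq. (1), an element $P$ of $\mathscr M(\underline Q)$ lies in $M$ exactly when $P(G(h_A;\underline P_A))\geq0$ for all $A$ and $h_A$. By positive homogeneity, $\sup_h\phi(P,h)$ equals $P(f)$ on $M$ and $+\infty$ elsewhere. The function $\phi$ is continuous, affine in $P$ and concave in $h$, and $\mathscr M(\underline Q)$ is compact and convex. Under these conditions, the minimax theorem [13] gives $\inf_P\sup_h\phi=\sup_h\inf_P\phi$, which is the claim. □

*Proof of Theorem 5.* (i). Let $M^0:=\mathscr M(\underline P)$. Let $M^{k+1}$ consist of those $P\in M^k$ whose normalised non-zero $A$-slices are $A$-marginals of elements of $M^k$, for all $A\subseteq N$. By induction and Lemma 9, these sets are compact and convex, and $\underline E^k$ is the lower envelope of $M^k$. This proves the first sentence.

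If $\Pi(\underline P)\neq\emptyset$, then Theorem 1(c) and induction give $\mathscr M(\underline E)\subseteq M^k$ for all $k$. So no $M^k$ is empty, and $\underline E^k\leq\underline E$.

Conversely, suppose that no $M^k$ is empty. By compactness, $M^\infty:=\bigcap_kM^k$ is non-empty and has lower envelope $\underline E^\infty=\lim_k\underline E^k$. For $P\in M^\infty$, $g\in\mathscr L(\mathscr X_A)$ and $x\in\mathscr X_{N\setminus A}$, we have $P(\mathbb I_{\{x\}}[g-\underline E^k(g)])\geq0$ for all $k$, and hence also for $k=\infty$. By Theorem 1, $\underline E^\infty$ is independent. It dominates $\underline P$, so Theorem 3 gives $\Pi(\underline P)\neq\emptyset$ and $\underline E^\infty\geq\underline E$. Together, these two observations prove (i).

(ii). We use the idea, familiar from correlation rounding [11], that conditioning on a correlated variable lowers entropy. Assume that $n=1$, and put
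$$L:=\log|\mathscr X_N|,\qquad\eta:=\frac{\varepsilon}{d-1},\qquad b:=1+\frac L\eta,\qquad\lambda:=\eta(k-\kappa).$$
Then $\kappa=b^{d-1}$, and for $0\leq j\leq d-1$,
$$L\sum_{i=j+1}^{d-1}b^{d-1-i}=\eta(b^{d-1-j}-1).\tag{8}$$
With $A_i:=\{1,\dots,i\}$, define
$$\Psi(P):=\lambda P(g)+\sum_{i=1}^{d-1}b^{d-1-i}H(P_{A_i}).$$
All entropies lie in $[0,L]$, so Eq. (8) with $j=0$ gives
$$0\leq\lambda P(g)\leq\Psi(P)<\lambda P(g)+\eta\kappa\leq\eta k.\tag{9}$$

We claim that if $P\in M^{l+1}$ and $D(P)\geq\varepsilon$, then some $P'\in M^l$ has $\Psi(P')\leq\Psi(P)-\eta$.

Let $J_j$ be the mutual information under $P$ between $X_{A_j}$ and $X_{N\setminus A_j}$. By the chain rule, $D(P)$ is the sum over $j<d$ of the mutual informations between $X_{A_j}$ and $X_{j+1}$. So $D(P)\leq\sum_{j=1}^{d-1}J_j$, and we can fix a $j$ with $J_j\geq\eta$.

For each $x\in\mathscr X_{N\setminus A_j}$ of positive probability, choose $P^x\in M^l$ whose $A_j$-marginal is $P(\cdot|x)$. Now average over $x$ with weights $P_{N\setminus A_j}(x)$. The average of $P^x(g)$ is $P(g)$. The average of $H(P^x_{A_i})$ is

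- at most $H(P_{A_i})$ for $i<j$, by concavity;
- equal to $H(P_{A_j})-J_j$ for $i=j$;
- at most $H(P_{A_i})+L$ for $i>j$.

By Eq. (8), the average of $\Psi(P^x)$ is at most
$$\Psi(P)-\eta b^{d-1-j}+\eta(b^{d-1-j}-1)=\Psi(P)-\eta,$$
which proves the claim.

Start from $P^*\in M^k$ with $P^*(g)=\underline E^k(g)$, and apply the claim for as long as $D\geq\varepsilon$. By Eq. (9), it cannot be applied $k$ times. We therefore reach a $P\in M^0$ with $D(P)<\varepsilon$ and
$$\lambda P(g)\leq\Psi(P)\leq\Psi(P^*)\leq\lambda\underline E^k(g)+\eta\kappa.$$
Dividing by $\lambda$ completes the proof. □

**Lemma 10.** *For each $A\subseteq N$, let $\mathscr D_A\neq\{0\}$ be a non-empty closed convex cone of non-negative vectors on $\mathscr X_A$. Suppose that $A$-slices of elements of $\mathscr D_B$ lie in $\mathscr D_A$ when $A\subseteq B$, and that products of elements of $\mathscr D_A$ and $\mathscr D_B$ lie in $\mathscr D_{A\cup B}$ when $A\cap B=\emptyset$. Then the lower envelope $\underline Q$ of the mass functions in $\mathscr D_N$ is strongly factorising, and $\mathscr C(\underline Q_A)=\mathscr D_A$ for all $A$.*

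*Proof.* A marginal is a sum of slices, so $\mathscr C(\underline Q_A)\subseteq\mathscr D_A$. Conversely, take a mass function $q\in\mathscr D_{N\setminus A}$. Any $p\in\mathscr D_A$ is the $A$-marginal of $p\times q\in\mathscr D_N$, so the two cones are equal. Now apply Theorem 1 and Proposition 2. □

*Proof of Theorem 6.* Let $\mathscr K$ be the family of all subsets of members of $\mathscr R$. It contains $\emptyset$ and every singleton. For $K\in\mathscr K$, put $\mathscr C_K:=\mathscr C((\underline P_R)_K)$ for any $R\in\mathscr R$ that includes $K$. By compatibility, the choice of $R$ does not matter. Theorem 1 and Proposition 2, applied to each $\underline P_R$, give two facts:

(α) if $K'\subseteq K\in\mathscr K$, then $K'$-slices of elements of $\mathscr C_K$ lie in $\mathscr C_{K'}$;

(β) if $K$ and $K'$ are disjoint and $K\cup K'\in\mathscr K$, then products of elements of $\mathscr C_K$ and $\mathscr C_{K'}$ lie in $\mathscr C_{K\cup K'}$.

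For $A\subseteq N$, define the closed convex cone
$$\mathscr E_A:=\{p\in\mathbb R^{\mathscr X_A}\colon\text{the }K\text{-slices of }p\text{ lie in }\mathscr C_K\text{ for all }K\in\mathscr K\text{ with }K\subseteq A\}.$$
The case $K=\emptyset$ shows that its elements are non-negative. By (α), it suffices to check the sets $K=R\cap A$, and $\mathscr E_K=\mathscr C_K$ for $K\in\mathscr K$.

These cones are stable under slicing, because a slice of a slice is a slice. They are also stable under products. Indeed, let $p\in\mathscr E_A$ and $q\in\mathscr E_B$ with $A\cap B=\emptyset$, and let $K\in\mathscr K$ with $K\subseteq A\cup B$. A $K$-slice of $p\times q$ is a product of elements of $\mathscr C_{K\cap A}$ and $\mathscr C_{K\cap B}$, so it lies in $\mathscr C_K$ by (β). Taking products over singletons shows that no $\mathscr E_A$ is $\{0\}$.

Lemma 10 now yields a strongly factorising $\underline E$ with $\mathscr C(\underline E_A)=\mathscr E_A$ for all $A$. It is a joint because $\mathscr E_R=\mathscr C_R$, and it is independent by Proposition 2.

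Let $\underline Q$ be any independent coherent lower prevision that dominates all the $\underline P_R$. The $R$-slices of elements of $\mathscr M(\underline Q)$ lie in $\mathscr C(\underline Q_R)\subseteq\mathscr C_R$. So $\mathscr M(\underline Q)\subseteq\mathscr E_N$, that is, $\underline Q\geq\underline E$. Thus $\underline E$ is the independent natural extension, and (i) holds.

(ii). Eq. (5) is Lemma 9 with $\underline Q=\min$ and $\mathscr A=\mathscr R$. Since $\underline E^0$ dominates each $\underline P_R$, the set $M^1$ in the proof of Theorem 5 is included in $\mathscr E_N$. Hence $\underline E^1\geq\underline E$, and Theorem 5(i) gives equality.

(iii). The models $(\underline P_R)_{R\cap A}$ satisfy the hypotheses with $A$ in place of $N$. Our construction applied to them produces the cone $\mathscr E_A$.

(iv). The $\underline E_A$, $A\in\mathscr A$, satisfy the hypotheses too. The cone of $\otimes_{A\in\mathscr A}\underline E_A$ consists of the vectors whose $A$-slices lie in $\mathscr E_A$ for all $A\in\mathscr A$. It includes $\mathscr E_N$ by stability under slicing. It is included in $\mathscr E_N$ because every $R$-slice is a slice of an $A$-slice for some $A\in\mathscr A$.

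For the last assertion, let $\mathscr S_A$ be the convex cone generated by the products $\times_{K\in\pi}P_K$, where $\pi\subseteq\mathscr K$ is a partition of $A$ and each $P_K\in\mathscr C_K$ is a mass function. The empty product is $1$. This cone is closed, since it is generated by a compact set of mass functions. The $\mathscr S_A$ are stable under products by construction, and under slicing by (α). By (β), $\mathscr S_R=\mathscr C_R$. Lemma 10 therefore yields a strongly factorising joint with cone $\mathscr S_N$. By Proposition 2(c), the cone of every strongly factorising joint includes $\mathscr S_N$, so this joint is the greatest. □

*Proof of Theorem 7.* We keep the notation of the previous proof, with $\mathscr R$ the family of singletons. We must decide when $\mathscr E_N=\mathscr S_N$, and we know that $\mathscr S_N\subseteq\mathscr E_N$.

Let $V_n$ be the span of $\mathscr C_n$, and let $\mathscr C_n^*$ be the cone of linear functionals on $V_n$ that are non-negative on $\mathscr C_n$. By the bipolar theorem [12, Theorem 14.1], a vector of $V_n$ lies in $\mathscr C_n$ exactly when all these functionals are non-negative on it. Flatness means that $\mathscr C_n$ contains every non-negative vector of $V_n$. The $\{n\}$-slices of elements of $\mathscr E_A$ lie in $V_n$, so $\mathscr E_A$ is included in the tensor product of the spaces $V_n$, $n\in A$.

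*Sufficiency.* Number the variables so that $\underline P_2,\dots,\underline P_d$ are flat. Take $p\in\mathscr E_N$ and $\varphi_n\in\mathscr C_n^*$, $n\in N$. Applying $\varphi_1$ to the $\{1\}$-slices of $p$ produces a non-negative element of $V_2\otimes\dots\otimes V_d$. By flatness, it lies in $\mathscr E_{N\setminus\{1\}}$. Repeating this step gives
$$(\varphi_1\otimes\dots\otimes\varphi_d)(p)\geq0.\tag{10}$$

Choose $m$ such that $\underline P_n$ is simplicial for all $n\neq m$. For these $n$, the vertices of $\mathscr M(\underline P_n)$ form a basis of $V_n$ whose dual basis lies in $\mathscr C_n^*$. Expanding in these bases writes $p$ as a sum of terms, each a product of vertices and a vector $v\in V_m$. By Eq. (10), $\varphi(v)\geq0$ for every $\varphi\in\mathscr C_m^*$. So each $v$ lies in $\mathscr C_m$, and $p\in\mathscr S_N$.

*Necessity.* Take any two indices, say $1$ and $2$. Marginalising gives $\mathscr E_{\{1,2\}}=\mathscr S_{\{1,2\}}$. Let
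$$\mathscr T:=\{p\in V_1\otimes V_2\colon(\varphi_1\otimes\varphi_2)(p)\geq0\text{ for all }\varphi_1\in\mathscr C_1^*,\ \varphi_2\in\mathscr C_2^*\}.$$
Evaluations at points belong to $\mathscr C_n^*$, so $\mathscr S_{\{1,2\}}\subseteq\mathscr T\subseteq\mathscr E_{\{1,2\}}$. All three cones are therefore equal.

Theorem A of Ref. [1] concerns two finite-dimensional closed convex cones that contain no line and span their spaces. It states that their minimal tensor product, here $\mathscr S_{\{1,2\}}$, equals their maximal tensor product, here $\mathscr T$, if and only if one of the two cones is generated by a basis. Hence $\underline P_1$ or $\underline P_2$ is simplicial.

Suppose that neither is flat. For $n=1,2$, choose $\bar p_n$ in the relative interior of $\mathscr M(\underline P_n)$. The set $\Delta_n:=\{\varphi\in\mathscr C_n^*\colon\varphi(\bar p_n)=1\}$ is compact and convex, and generates $\mathscr C_n^*$. Let $\Gamma_n\subseteq\Delta_n$ consist of the functionals $p\mapsto p(x)/\bar p_n(x)$ with $\bar p_n(x)>0$. The remaining coordinates vanish on $V_n$.

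If $\Gamma_n$ contained every extreme point of $\Delta_n$, every non-negative vector of $V_n$ would lie in $\mathscr C_n$. So $\Delta_n$ has an extreme point $\varphi_n\notin\Gamma_n$.

The cone $\mathscr E_{\{1,2\}}$ consists of the elements of $V_1\otimes V_2$ on which all functionals in the compact set
$$Z:=\{\alpha\otimes\beta\colon(\alpha,\beta)\in(\Delta_1\times\Gamma_2)\cup(\Gamma_1\times\Delta_2)\}$$
are non-negative. These functionals all equal $1$ at $\bar p_1\times\bar p_2$, so the convex cone they generate is closed. The functional $\varphi_1\otimes\varphi_2$ also equals $1$ there, and it is non-negative on $\mathscr E_{\{1,2\}}=\mathscr T$. By the bipolar theorem, it is a convex combination $\sum_i\lambda_i\alpha_i\otimes\beta_i$ of elements of $Z$, with all $\lambda_i>0$.

Inserting $\bar p_2$ in the second factor gives $\varphi_1=\sum_i\lambda_i\alpha_i$, so every $\alpha_i$ equals $\varphi_1$. Likewise, every $\beta_i$ equals $\varphi_2$. This contradicts the fact that $\alpha_i\in\Gamma_1$ or $\beta_i\in\Gamma_2$. □

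## APPENDIX B. COUNTEREXAMPLES

**Example 1** (Theorem 3 fails for many-to-one independence). Take three $\{0,1\}$-valued variables. Under $P^{n,a}$, let $X_n=a$ surely, and let the other two variables equal $(0,1)$ or $(1,0)$ with probability $1/2$ each. Let $\underline P$ be the lower envelope of these six previsions. Its marginals are vacuous.

By [7, Corollary 14], many-to-one independence then amounts to $\underline P(\mathbb I_{\{x_I\}}[g-\min g])=0$ for all $n\notin I$, $x_I\in\mathscr X_I$ and $g\in\mathscr L(\mathscr X_n)$. This holds, because the gamble is non-negative and has prevision zero under $P^{n,a}$ when $a$ minimises $g$.

Every element of $\mathscr M(\underline P)$ gives probability zero to $(0,0,0)$. A product with this property has $X_n=1$ surely for some $n$. The only such element of $\mathscr M(\underline P)$ is $P^{n,1}$, which is not a product. So $\Pi(\underline P)=\emptyset$, although $\underline P$ is many-to-one independent. ♦

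**Example 2** (The recursion need not terminate). For two $\{0,1\}$-valued variables, assess
$$\underline P(X_1-X_2)=\underline P(X_2-X_1)=0\quad\text{and}\quad\underline P(X_1X_2)=1/2.$$
The elements of $\Pi(\underline P)$ are the products with a common success probability $t$ such that $t^2\geq1/2$. By Eq. (3), $\underline E(X_1)=1/\sqrt2$. Projections and intersections of rational polyhedra are rational, so by induction each $M^k$ is a rational polytope. Every $\underline E^k(X_1)$ is therefore rational, and the limit is never attained. ♦

In the next two examples the variables take values in $\{-1,1\}$, and $U_t$ is the mass function on this set with mean $t$.

**Example 3** (Overlapping marginals give new products). Let $0<\theta<1$ and $\mathscr M(\underline P_n)=\{U_t\colon|t|\leq\theta\}$. Let $\mathscr R$ consist of all $r$-element subsets of $N$, and put $\underline P_R:=\times_{n\in R}\underline P_n$. These models satisfy the hypotheses of Theorem 6. We claim that $\underline E(f)=-\theta^r$ for $f:=\prod_{n\in N}X_n$.

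Under any element of $\mathscr M(\underline E)$, the prevision of $\prod_{n\in R}X_n$ conditional on $X_{N\setminus R}$ lies in $[-\theta^r,\theta^r]$. So $\underline E(f)\geq-\theta^r$. The mass function $2^{-d}(1-\theta^rf)$ attains this bound. Its $R$-slices are proportional to $1\pm\theta^r\prod_{n\in R}x_n$, which is the average of $\prod_{n\in R}(1+\theta s_nx_n)$ over the sign vectors $s$ with $\prod_{n\in R}s_n=\pm1$. It therefore belongs to $\mathscr E_N$, which proves the claim. The $d$ choices of $r$ thus give $d$ different joints. ♦

**Example 4** (Independence cannot replace strong factorisation in Theorem 6). Let $W(x_1,x_2):=\frac14(1+\frac12x_1x_2)$. Let $\underline P_{\{1,2\}}$ be the lower envelope of $W$ and the products $U_s\times U_t$ with $|s|,|t|\leq1/2$. The conditionals of $W$ are $U_{\pm1/2}$, so this model is independent by Theorem 1. So is the lower envelope $\underline P_{\{2,3\}}$ of $U_{1/2}\times U_1$ and $U_{-1/2}\times U_{-1}$. The two models are compatible.

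Suppose they have an independent joint $\underline Q$, and choose $P\in\mathscr M(\underline Q)$ with $P_{\{1,2\}}=W$. For each $x_3$ of positive probability, $P(\cdot|x_3)$ lies in $\mathscr M(\underline P_{\{1,2\}})$. Its second marginal is the extreme point $U_{x_3/2}$, so it is a product by Lemma 8. Hence $P(X_1X_2)\leq1/4$, whereas $W(X_1X_2)=1/2$. This is a contradiction. ♦

**Example 5** (Theorem 6 fails on infinite spaces). Let $\mathscr X_1=\mathscr X_2=\mathscr X_3=\mathbb N$, and let $\mathscr U$ be a free ultrafilter on $\mathbb N$. For $(i,j)\in\{(1,2),(2,3),(3,1)\}$, define a linear prevision on bounded gambles by
$$P_{\{i,j\}}(h):=\lim_{x_i\to\mathscr U}\ \lim_{x_j\to\mathscr U}h(x_i,x_j).$$
These previsions are strongly factorising and pairwise compatible. They give probability one to $X_1<X_2$, $X_2<X_3$ and $X_3<X_1$, respectively. These events have empty intersection, so there is no coherent joint. ♦
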